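\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\tW}{\tilde W}

\begin{document}

\title{Proximal algorithms for actuator selection and statistical modeling with guarantees that are uniform in the dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Actuator selection and covariance completion for stochastically forced linear systems lead to convex programs with a Lyapunov constraint and a row-sparsity penalty. For actuator selection, Zare, Mohammadi, Dhingra, Georgiou, and Jovanovi\'c proved that the proximal gradient method converges linearly. Their theorem requires an invertible open-loop Lyapunov operator, and its rate deteriorates as the dynamics become stiff or this operator approaches singularity. We remove the assumption and both dependences. For a system with $n$ states, we give a proximal Newton algorithm whose total cost, inner iterations included, is $O(n^3\log(1/\epsilon))$ plus an initial cost of $n^3$ times logarithmic factors. The constants are polynomial in a normalized closed-loop cost and in the condition number of the control weight, and they have no other dependence on the state matrix. The result extends to covariance completion. We also sharpen the rate of the proximal gradient method and show that no fixed step-size makes that rate uniform.
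\end{abstract}

\section{Introduction}

The control of a spatially distributed system begins with a decision about where to act and what to measure. A related decision arises in modeling, when a few feedback couplings are added to a physical model so that it reproduces measured correlations. Both decisions are combinatorial. Both have convex relaxations in which a quadratic performance index is traded against the row norms of a matrix variable.

These relaxations are semidefinite programs with order $n^2$ unknowns, where $n$ is the number of states, so one step of a standard interior-point solver can cost $O(n^6)$ operations. Zare \emph{et al.}~\cite{zare} developed a proximal gradient (PG) method with $O(n^3)$ operations per step and proved that it converges linearly. Their bound on the number of steps grows with the norm of the state matrix and with the inverse of its Lyapunov operator. For discretized partial differential equations this factor can far outweigh the savings per step, even when the closed-loop cost stays bounded under mesh refinement. We show that the conditioning of the open-loop dynamics can be removed from the complexity of the problem.

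Section~\ref{sec.app} reviews earlier work and summarizes the contribution. Section~\ref{sec.form} states the problem and the known guarantee. Section~\ref{sec.alg} presents the algorithm and the main results, Section~\ref{sec.ex} gives two examples, and Section~\ref{sec.end} concludes. Technical proofs are collected in the appendix.

\section{Motivating applications and contribution}
\label{sec.app}

\subsection{Sensor and actuator selection}

An actuator is unused when the corresponding row of the feedback gain $K$ vanishes, and sensor selection is the dual problem. The substitution $Y=KX$, with $X$ the state covariance, preserves zero rows and makes the design convex~\cite{polyak}. A splitting method for this formulation was given in~\cite{dhingra}. Linear convergence of PG is the main theorem of~\cite{zare}, and the strong convexity modulus in that theorem was made explicit in~\cite{mohammadi}. To our knowledge this is the best explicit rate for the problem. Without a regularizer, invertibility of the Lyapunov operator can be arranged by a shift of the gain~\cite{mohammadi}, and gradient dominance is known under weak assumptions~\cite{watanabe}. With a regularizer, the shift destroys the separability on which the proximal step relies~\cite[Appendix~B]{zare}.

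Later work provides sublinear rates for related sparse relaxations~\cite{feng}, as well as accelerated and adaptive methods for locally smooth objectives~\cite{lu,malitsky}. The constants in the latter are still governed by Euclidean curvature. Proximal Newton methods~\cite{lee,tran} were proposed as a future direction in~\cite{zare}, and second-order methods have been applied to other sparse control problems~\cite{wytock,khong}. A complexity bound for such a method needs both a global iteration count and an efficient solver for the subproblem.

\subsection{Statistical modeling and covariance completion}

In covariance completion, some entries of the stationary covariance are prescribed, and one seeks a feedback perturbation of low energy and few channels that matches them~\cite{zarecdc,zare}. In~\cite{zare} these constraints are treated by the method of multipliers, and the convergence analysis of the outer iteration is left open.

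\subsection{Main contribution}

Our results rest on two properties of the closed-loop Lyapunov equation, both uniform in the state matrix. First, relative changes of the covariance are controlled by the Hessian of the cost. This gives a global convergence estimate with absolute constants. Second, after scaling by the covariance, the map from increments of $K$ to increments of $Y$ is the identity plus a contraction plus an operator whose rank is bounded in terms of the cost. This allows the Newton subproblem to be solved in cubic time per digit. Together they give Theorem~\ref{thm.main}. A continuation scheme then replaces the initial objective value by the quadratic cost of the optimal design (Theorem~\ref{thm.cont}) and covers covariance completion (Corollary~\ref{cor.cc}).

\section{Problem formulation}
\label{sec.form}

Consider the system $\dot x=Ax+Bu$ driven by additive white noise with covariance $V\succ0$. Here $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $m\le n$, and $(A,B)$ is stabilizable. Let $\mc A_1(X):=AX+XA^*$, $\mc B(Y):=BY+Y^*B^*$, and
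\[
\mc D:=\{W=(X,Y)\mid X\succ0,\ \mc A_1(X)-\mc B(Y)+V=0\}.
\]
By Lyapunov's theorem, $K=YX^{-1}$ maps $\mc D$ bijectively onto the gains for which $A_K:=A-BK$ is Hurwitz. Given $Q,R\succ0$, weights $w_i>0$, and $\gamma,\rho\ge0$, define the convex functions
\begin{align*}
f(W)&:=\tr(QX+Y^*RYX^{-1}), & g(Y)&:=\textstyle\sum_{i=1}^m w_i\norm{\mathrm e_i^*Y}_2,\\
h(W)&:=\gamma g(Y)+\rho\norm{\mc A_2(X)-G}_2, & F&:=f+h.
\end{align*}
The vector $G\in\mathbb R^p$, $p\le n^2$, contains the available statistics, and $\mc A_2(X):=(\tr(C_jX))_{j=1}^p$ with Hermitian $C_j$.

\begin{problem}\label{prob}
Minimize $F(W)$ over $W\in\mc D$.
\end{problem}

Actuator selection is the case $p=0$, $\rho=0$. For large $\rho$, the last term of $h$ is an exact penalty for the covariance completion constraint $\mc A_2(X)=G$. Problem~\ref{prob} has a unique solution $W^\star=(X^\star,Y^\star)$; see Appendices~\ref{app.pre} and~\ref{app.rate}. We write $F^\star:=F(W^\star)$ and $f^\star:=f(W^\star)$.

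\subsection{Parameters and computational model}

We call $a>0$ \emph{admissible} for $W^0\in\mc D$ if $F(W^0)-F^\star\le a$ and $f\le a$ on the sublevel set $\{W\in\mc D\mid F(W)\le F(W^0)\}$. Every $a\ge F(W^0)$ is admissible. Let $q,r,v$ be the smallest eigenvalues of $Q,R,V$. Set $\kappa:=\lambda_{\max}(R)/r$, $\beta:=2\norm B_2/v$, and
\begin{equation}\label{eq.theta}
\theta=\theta(a):=1+\frac{\beta a}{\sqrt{qr}}.
\end{equation}
Thus $\theta$ is a dimensionless cost level. The nonsmooth term enters our bounds only through the logarithm
\[
\Lambda:=\log(m+\kappa+\theta+\ell),\qquad
\ell=\ell(a):=\frac{\gamma\norm w_2}{\sqrt{qr}}+\rho\Big(\frac{\norm{\mc A_2}_2}{q}+\frac{\norm G_2}{a}\Big).
\]
For given $a$, none of these quantities involves $A$.

We count exact arithmetic operations and scalar function evaluations. As usual, a Lyapunov equation or a Hermitian eigendecomposition is charged $O(n^3)$. Constants in $O(\cdot)$ are absolute, except in Section~\ref{sec.SH}. Matrix spaces are real Euclidean spaces with $\inner{M_1}{M_2}:=\operatorname{Re}\tr(M_1^*M_2)$. Adjoints of operators are marked by $\dagger$, and $\norm U_R^2:=\inner U{RU}$.

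\subsection{The known convergence guarantee}

Let $\rho=0$, let $(A,B)$ be controllable, and suppose that $\mc A_1$ is invertible. Then $X$ can be eliminated, and PG reads
\begin{equation}\label{eq.PG}
Y^{k+1}=\mathbf{prox}_{\alpha\gamma g}\big(Y^k-\alpha\nabla f(Y^k)\big).
\end{equation}
Let $a>F(W^0)$, and let $L_a$ and $\mu_a$ be the smoothness and strong convexity parameters of $f$ on $\{f\le a\}$. Theorem~1 of~\cite{zare} states that, for $0<\alpha\le1/L_a$,
\begin{equation}\label{eq.old}
\norm{Y^{k+1}-Y^\star}_F^2\le(1-\alpha\mu_a)\norm{Y^k-Y^\star}_F^2.
\end{equation}
The resulting cost is $O((L_a/\mu_a)\,n^3\log(1/\epsilon))$. Since $\norm{\mc B}_2=2\norm B_2$, the formulas in~\cite[Lemma~1 and Remark~2]{zare} give
\begin{equation}\label{eq.ratio}
\frac{L_a}{\mu_a}=\kappa\,\Theta^2\big(1+(\theta-1)\Theta\big)^2\Big(1+\Theta\sqrt{q/r}\,\norm{\mc A_1^{-1}\mc B}_2\Big)^2,
\qquad \Theta:=\theta-1+\frac{2a\norm A_2}{qv}.
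\end{equation}

\section{Customized algorithms}
\label{sec.alg}

\subsection{Elimination of the Lyapunov constraint}

We parameterize $\mc D$ around the current point $W=(X,Y)$ using its own closed loop. For $U\in\mathbb C^{m\times n}$, define $\tW(U)=(\tX(U),\tY(U))$ and $\Xi(U)$ by
\begin{equation}\label{eq.coord}
A_K\tX+\tX A_K^*=\mc B(UX^{1/2}),\qquad \tY:=UX^{1/2}+K\tX,\qquad \Xi:=X^{-1/2}\tX X^{-1/2}.
\end{equation}
These real-linear maps are well defined because $A_K$ is Hurwitz. Let $P$ solve $A_K^*P+PA_K+Q+K^*RK=0$, and put $E:=2(RK-B^*P)X^{1/2}$.

\begin{lemma}\label{lem.key}
Let $W\in\mc D$.
\begin{enumerate}
\item[(i)] The points of $\mc D$ are exactly the points $W+\tW(U)$ with $I+\Xi(U)\succ0$. At these points,
\[
f(W+\tW(U))=f(W)+\inner EU+D(U),\qquad D(U):=\tr\big(U^*RU(I+\Xi(U))^{-1}\big).
\]
\item[(ii)] If $\Xi(U)y=\xi y$, then $|\xi|\,\norm{X^{-1/2}y}_2\le\beta\norm{Uy}_2$. Consequently, $\norm{X^{-1/2}\Xi(U)}_F\le\beta\norm U_F$.
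\end{enumerate}
\end{lemma}

Part (i) is a completion of squares, and its second-order term is the Hessian formula of~\cite[Lemma~2]{zare}. The Frobenius bound in (ii) is an infinitesimal Gaussian counterpart of the estimates of Bogachev, Kirillov, and Shaposhnikov~\cite{bogachev}, which compare stationary distributions through the difference of their drifts.

\subsection{Proximal Newton method}

The local model of $F$ at $W$ and its optimal decrease are
\[
M(U):=M_0(U)+\norm U_R^2,\qquad M_0(U):=\inner EU+h(W+\tW(U))-h(W),\qquad d:=-\min_U M(U).
\]
The function $M_0$ is convex and $M_0(0)=0$, so $d\ge0$. By Lemma~\ref{lem.key},
\begin{equation}\label{eq.exact}
F(W+\tW(U))-F(W)=M_0(U)+D(U).
\end{equation}
Given $a$, we call $U$ an \emph{$\eta$-accurate direction} if $M(U)\le\min\{0,\,a\eta-d\}$. The update is
\begin{equation}\label{eq.step}
W^+:=W+\frac{\tW(U)}{1+\norm{\Xi(U)}_2}.
\end{equation}
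This damping is modeled on the Newton step for self-concordant functions~\cite{nesterov,tran}. Algorithm~\ref{alg} sets its tolerances with the function
\[
\psi(b):=\frac{b}{1+4b^{1/2}+3b^{3/4}}.
\]

\begin{algorithm}
\caption{Customized proximal Newton algorithm}
\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $W^0\in\mc D$, level $a$, accuracy $\epsilon\in(0,1/4]$.
\STATE \textbf{initialize:} $k=0$, $b_0=\theta^2$.
\WHILE{$b_k>\theta^2\epsilon$}
\STATE $\eta_k=\min\{\psi(b_k)/2,\ b_k^{3/2}\}$
\STATE compute an $(\eta_k/\theta^2)$-accurate direction at $W^k$ as in Appendix~\ref{app.sub}
\STATE obtain $W^{k+1}$ from~\eqref{eq.step}
\STATE $b_{k+1}=b_k-\psi(b_k)+\eta_k$, \quad $k=k+1$
\ENDWHILE
\STATE \textbf{output:} $W^k$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and computational complexity}
\label{sec.conv}

The first proposition shows that the scaled error $\Delta(W):=\theta^2(F(W)-F^\star)/a$ obeys one recursion for all instances of Problem~\ref{prob}.

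\begin{proposition}\label{prop.rate}
Let $a$ be admissible for $W^0$, and let $W\in\mc D$ satisfy $F(W)\le F(W^0)$. If $U$ is an $\eta$-accurate direction at $W$, then $W^+\in\mc D$, $F(W^+)\le F(W)$, and
\begin{equation}\label{eq.rec}
\Delta(W^+)\le\Delta(W)-\psi(\Delta(W))+\theta^2\eta.
\end{equation}
Moreover, $1+\beta\norm{Y^\star}_2\le\theta$ and
\begin{equation}\label{eq.growth}
\norm{Y-Y^\star}_F^2\le\frac{a(1+\beta\norm{Y^\star}_2)^2}{qr}\,(F(W)-F^\star),\qquad
\norm{X-X^\star}_F^2\le\frac{a\theta^2}{q^2}\,(F(W)-F^\star).
\end{equation}
\end{proposition}

It remains to minimize $M$. Its quadratic part is simple in $U$, whereas $g$ separates over the rows of
\[
\tY(U)=(U+\mc CU)X^{1/2},\qquad \mc CU:=KX^{1/2}\,\Xi(U).
\]
The operator $I+\mc C$ can be singular when $\mc A_1$ is singular. The next lemma limits the number of directions in which it can be ill-conditioned.

\begin{lemma}\label{lem.rank}
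If $W\in\mc D$ and $f(W)\le a$, then $\norm{\mc C}_2\le\theta$, and there is an orthogonal projector $\Pi$ of real rank at most $2\theta^2$ such that $\norm{(I-\Pi)\mc C}_2\le1/2$. It is obtained from the eigendecompositions of $X$ and $KXK^*$.
\end{lemma}

\begin{proposition}\label{prop.sub}
If $W\in\mc D$, $f(W)\le a$, and $\eta\in(0,1]$, then an $\eta$-accurate direction at $W$ can be computed in
\[
O\big(\kappa(\theta^2+p)^2\,n^3\,(\Lambda+\log(1/\eta))\big)
\]
operations. All Lyapunov equations involved have the Hurwitz coefficient matrix $A_K$ or $A_K^*$.
\end{proposition}

The proof applies a barrier method to the dual of the subproblem. It draws on three established ideas: low-rank corrections for operators of the form identity plus compact~\cite{flath}, proximal steps in diagonal-plus-low-rank metrics~\cite{becker}, and the reuse of an expensive gradient over many cheap steps~\cite{lan}. We can now state the main result.

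\begin{theorem}\label{thm.main}
Let $(A,B)$ be any stabilizable pair, let $W^0\in\mc D$, and let $a$ be admissible for $W^0$, for example $a=F(W^0)$. Every iterate of Algorithm~\ref{alg} corresponds to a stabilizing gain. The algorithm stops after $O(\theta^{3/2}+\log\log(1/\epsilon))$ iterations, and its output satisfies
\[
F(W)-F^\star\le a\epsilon,\qquad \norm{Y-Y^\star}_F^2\le\frac{a^2\theta^2}{qr}\,\epsilon,\qquad \norm{X-X^\star}_F^2\le\frac{a^2\theta^2}{q^2}\,\epsilon.
\]
The total number of operations is
\begin{equation}\label{eq.total}
O\Big(\kappa(\theta^2+p)^2\,n^3\,\big(\theta^{3/2}\Lambda^2+\log(1/\epsilon)\big)\Big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The function $b-\psi(b)=b\,(1-(1+4b^{1/2}+3b^{3/4})^{-1})$ is increasing, and $\Delta(W^0)\le b_0$. By Proposition~\ref{prop.rate} and induction, $W^k\in\mc D$, $F(W^k)\le F(W^0)$, and $\Delta(W^k)\le b_k$. The error bounds follow from the stopping rule and~\eqref{eq.growth}.

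If $b_k\ge1$, then $\psi(b_k)\ge b_k^{1/4}/8$, so $b_{k+1}\le b_k-b_k^{1/4}/16$. By concavity, $b_{k+1}^{3/4}\le b_k^{3/4}-3/64$. There are therefore $O(\theta^{3/2})$ such iterations. If $b_k\le1$, then $b_{k+1}\le\min\{15b_k/16,\ 8b_k^{3/2}\}$. After $O(1)$ further iterations $b_k\le8^{-4}$, and from then on $b_{k+1}\le b_k^{5/4}$. Every executed iteration has $b_k>\epsilon$. This proves the iteration count. It also shows that the sum of $\max\{0,\log(1/b_k)\}$ over the executed iterations is $O(\log(1/\epsilon))$.

We have $\min\{1,b_k^{3/2}\}/16\le\eta_k\le\theta^2$. Hence Proposition~\ref{prop.sub} applies at each iterate, and its logarithmic factors sum to
\[
O\big(\Lambda\theta^{3/2}+\Lambda\log\log(1/\epsilon)+\log(1/\epsilon)\big).
\]
The inequality $\Lambda\log t\le\Lambda^2+t$, valid for $t\ge1$, gives~\eqref{eq.total}.
\end{IEEEproof}

\subsection{Continuation and covariance completion}

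The value $F(W^0)$ can be large when $\gamma$ or $\rho$ is large. We avoid this dependence by increasing the nonsmooth term gradually, starting from the linear quadratic regulator $W_c:=\operatorname{argmin}_{\mc D}f$. Let
\[
f_c:=f(W_c),\qquad \theta_\star:=\theta(f^\star),\qquad \Lambda_\star:=\log(m+\kappa+\theta_\star+\ell(f_c)).
\]
Note that $f^\star$ is the quadratic cost of the optimal design and excludes the penalty $h$.

\begin{theorem}\label{thm.cont}
Given $W_c$ and $\epsilon\in(0,1/4]$, and without knowledge of $f^\star$, one can compute $W\in\mc D$ with $F(W)-F^\star\le\epsilon f^\star$ in
\[
O\Big(\kappa(\theta_\star^2+p)^2\,n^3\,\big(\theta_\star^{3/2}\Lambda_\star^4+\log(1/\epsilon)\big)\Big)
\]
operations.
\end{theorem}

The procedure and its proof are in Appendix~\ref{app.cont}.

Now consider covariance completion, that is, minimization of $f+\gamma g$ over $\mc D$ subject to $\mc A_2(X)=G$. Suppose that it is feasible. Its optimal value $F_{cc}$ is attained, by the compactness shown in Appendix~\ref{app.pre}. The constraints are affine and $\mc D$ is relatively open, so there is a Lagrange multiplier $\lambda^\star$ with $f+\gamma g+\inner{\lambda^\star}{\mc A_2(X)-G}\ge F_{cc}$ on $\mc D$~\cite[Theorem~28.2]{rockafellar}.

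\begin{corollary}\label{cor.cc}
If $\rho>2\norm{\lambda^\star}_2$, then $W^\star$ solves the covariance completion problem, and the point computed in Theorem~\ref{thm.cont} satisfies
\[
f(W)+\gamma g(Y)\le F_{cc}+\epsilon f^\star,\qquad \norm{\mc A_2(X)-G}_2\le2\epsilon f^\star/\rho.
\]
For arbitrary $\rho>0$, the same quantities are at most $(1+\epsilon)F_{cc}$ and $2F_{cc}/\rho$, and $\theta_\star\le\theta(F_{cc})$.
\end{corollary}

\begin{IEEEproof}
We always have $f^\star\le F^\star\le F_{cc}$, which gives the last assertion. If $\rho>2\norm{\lambda^\star}_2$, then $F\ge F_{cc}+(\rho/2)\norm{\mc A_2(X)-G}_2$ on $\mc D$. Hence $F^\star=F_{cc}$, and the other assertions follow.
\end{IEEEproof}

The starting point need not match the statistics, and an overestimate of $\rho$ costs only logarithmic factors.

\subsection{Comparison with other methods}

For actuator selection, the coefficient of $n^3\log(1/\epsilon)$ in~\eqref{eq.total} is $O(\kappa\theta^4)$. Up to an absolute constant, this improves on~\eqref{eq.ratio} for every instance. Indeed, \cite[Lemma~1]{zare} gives $X\succeq a/(q\Theta^2)\,I$ on $\{f\le a\}$, where also $\tr X\le a/q$. Thus $\Theta\ge\max\{1,\theta-1\}\ge\theta/2$ and $1+(\theta-1)\Theta\ge\theta^2/2$, so
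\[
L_a/\mu_a\ge\kappa\theta^6/16.
\]
More importantly, \eqref{eq.ratio} is unbounded at fixed $\theta$, and it is undefined when $\mc A_1$ is singular. The square root of~\eqref{eq.ratio}, which is the dependence one expects from acceleration, has the same defects. Riccati-based interior-point methods~\cite{gramlich} eliminate the Lyapunov variable but form Newton systems in the remaining multipliers, of which there are order $mn$ here.

Our estimates also sharpen~\eqref{eq.old} for the unmodified PG method.

\begin{proposition}\label{prop.PG}
Under the hypotheses of~\eqref{eq.old},
\[
\norm{Y^{k+1}-Y^\star}_F^2\le\frac{1-\alpha\mu_a}{1+\alpha\hat\mu_a}\,\norm{Y^k-Y^\star}_F^2,\qquad
\hat\mu_a:=\frac{2qr}{a(1+\beta\norm{Y^\star}_2)^2}.
\]
\end{proposition}

\begin{IEEEproof}
By~\cite[Proposition~1]{zare} and its proof, the iterates satisfy $F(Y^k)\le F(Y^0)$, and the descent inequality with constant $1/\alpha$ holds at each step. The standard proximal gradient inequality~\cite[Theorem~10.16]{beck}, combined with strong convexity, then gives
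\[
2\alpha\big(F(Y^{k+1})-F^\star\big)+\norm{Y^{k+1}-Y^\star}_F^2\le(1-\alpha\mu_a)\norm{Y^k-Y^\star}_F^2.
\]
Apply~\eqref{eq.growth} to the first term.
\end{IEEEproof}

\begin{remark}
The modulus of~\cite{zare,mohammadi} is $\mu_a=2qr/(a(1+(\theta-1)\Theta)^2)$, which decays as $a^{-5}$. The modulus $\hat\mu_a$ decays as $a^{-1}$ and does not involve $\norm A_2$.
\end{remark}

\section{Examples}
\label{sec.ex}

\subsection{A two-state system}

This example shows that no analysis of~\eqref{eq.PG} can give a contraction factor that is uniform in $A$. Let
\[
A=\operatorname{diag}(1,-\omega),\quad \omega>1,\qquad B=Q=R=V=I,\qquad w_1=w_2=1,\quad \gamma=2.
\]
For real $Y$, the Lyapunov constraint gives $X_{11}=Y_{11}-1/2$, $X_{12}=(Y_{12}+Y_{21})/(1-\omega)$, and $X_{22}=(1-2Y_{22})/(2\omega)$. At $Y=\operatorname{diag}(3/4,0)$ we have $K=\operatorname{diag}(3,0)$ and $-\nabla f=\operatorname{diag}(2,1/\omega)\in\gamma\,\partial g$. This point is therefore $Y^\star$, and $F^\star=4+1/(2\omega)$. For initial points near $Y^\star$, the level $a=5$ is admissible, so the cost~\eqref{eq.total} is independent of $\omega$.

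Perturb the first row of $Y^\star$ by a small real vector $(y_1,y_2)$. Since $1/\omega<\gamma$, a PG step keeps the second row equal to zero. The first row of $\tY-K\tX$ is $(-2y_1,\ y_2(\omega+2)/(\omega-1))$. By Lemma~\ref{lem.key}(i), the Hessian of $f$ in these coordinates is $\operatorname{diag}(32,c_\omega)$, where
\[
c_\omega:=4\omega(\omega+2)^2/(\omega-1)^2>12.
\]
The Jacobian of the PG map in these coordinates is thus $\operatorname{diag}\big(1-32\alpha,\ 3(1-\alpha c_\omega)/(3+8\alpha)\big)$. If the map does not increase the distance to $Y^\star$ near $Y^\star$, the second entry forces $\alpha\le6/(3c_\omega-8)\le3/c_\omega$. The first entry is then at least $1-96/c_\omega$. This tends to one in the stiff limit $\omega\to\infty$, and also as $\omega\to1$, where $\mc A_1$ becomes singular.

\subsection{Swift--Hohenberg equation}
\label{sec.SH}

Fourier collocation of the actuator selection example in~\cite{zare} gives $A=-(\mathsf D+I)^2+A_0$. The symmetric matrix $\mathsf D$ has eigenvalues $-j^2$ for the integers $-n/2<j\le n/2$. The matrix $A_0$ is real and diagonal, with $\norm{A_0}_2\le c_0$ for all $n$. Take $B=Q=V=I$ and $R=10I$. The gain $K=(c_0+1)I$ is stabilizing, with
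\[
X=\tfrac12(K-A)^{-1},\qquad \tr X\le\frac12\sum_{j\in\mathbb Z}\frac1{1+(j^2-1)^2}\le2.
\]
For normalized weights, $\norm w_2\le1$, the objective at this gain is less than $a:=3+20(c_0+1)^2+2\gamma(c_0+1)$ on every mesh. Theorem~\ref{thm.main} then gives a mesh-independent number of iterations and a total cost of
\[
O\big(n^3(\log^2n+\log(1/\epsilon))\big),
\]
with a constant that depends only on $c_0$ and $\gamma$. In contrast, $\norm A_2$ is of order $n^4$, so the factor~\eqref{eq.ratio} grows at least as $n^{16}$.

\section{Concluding remarks}
\label{sec.end}

Convex actuator selection can be solved at a linear rate, measured in total work, for every stabilizable pair $(A,B)$. The state matrix affects the bound only through the closed-loop cost. The same approach gives a global guarantee for covariance completion, with an additional polynomial dependence on the number of prescribed statistics.

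The bounds are cubic in $n$, up to logarithms, when $\theta$, $\kappa$, and $p$ stay bounded. If the cost grows in proportion to $n$, as in many networks, they need not improve on interior-point methods. The analysis assumes exact arithmetic, the absolute constants have not been optimized, and we make no claim about practical running times. Reducing the power of $\theta$ is a natural next step.

\appendix

\subsection{Preliminaries and proofs of Lemmas~\ref{lem.key} and~\ref{lem.rank}}
\label{app.pre}

\subsubsection{Normalization}
Given $a$, substitute $X=(a/q)X_1$ and $Y=(a/\sqrt{qr})Y_1$, and divide the objective by $a$. This yields an instance of Problem~\ref{prob} in which $B,V,Q,R,\gamma,\rho,G$ are replaced by
\[
\sqrt{q/r}\,B,\quad (q/a)V,\quad Q/q,\quad R/r,\quad \gamma/\sqrt{qr},\quad \rho/q,\quad (q/a)G.
\]
With $U=\sqrt{a/r}\,U_1$, the quantities $\theta,\kappa,\ell,\Delta,\Xi,\mc C$, and $\beta\norm{Y^\star}_2$ are unchanged, and so is Algorithm~\ref{alg}. In these \emph{normalized units}, $a=q=r=1$, $\beta=\theta-1$, and $I\preceq R\preceq\kappa I$. If $f(W)\le1$, then
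\begin{equation}\label{eq.basic}
\tr X+\tr(KXK^*)\le1,\qquad \norm Y_F\le1,\qquad h(W)\le\ell.
\end{equation}

\subsubsection{Existence of a minimizer}
By~\eqref{eq.basic}, the set $\{W\in\mc D\mid f(W)\le1\}$ is bounded, and $\norm{Yz}_2^2\le z^*Xz$ on it. A limit point satisfies this inequality and the Lyapunov constraint. If $Xz=0$ at such a point, then $Yz=0$, hence $z^*Vz=0$ and $z=0$. The sublevel sets of $f$ in $\mc D$ are therefore compact. Since $h$ is continuous and nonnegative, $F$ attains its minimum.

\subsubsection{Proof of Lemma~\ref{lem.key}}
An increment $(\tX,\tY)$ preserves the Lyapunov constraint if and only if $A_K\tX+\tX A_K^*=\mc B(\tY-K\tX)$. This is~\eqref{eq.coord} with $U=(\tY-K\tX)X^{-1/2}$. The new point has $X'=X^{1/2}(I+\Xi)X^{1/2}$ and $Y'=KX'+UX^{1/2}$. Expanding the square gives
\[
f(X',Y')=\tr((Q+K^*RK)X')+2\inner{RK}{UX^{1/2}}+D(U).
\]
The equations for $P$ and $\tX$ give $\tr((Q+K^*RK)\tX)=-2\inner{B^*P}{UX^{1/2}}$. This proves (i).

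For (ii), put $z:=X^{-1/2}y$, so that $\tX z=\xi Xz$ with $\xi$ real. Multiply the first equation in~\eqref{eq.coord} by $z^*$ and $z$. Since $A_KX+XA_K^*=-V$, we obtain
\[
-\xi\,z^*Vz=2\operatorname{Re}(z^*BUy).
\]
Hence $|\xi|\,v\norm z_2^2\le2\norm B_2\norm z_2\norm{Uy}_2$, which is the first claim. Squaring that claim and summing over an orthonormal eigenbasis of $\Xi$ gives the second. \hfill$\blacksquare$

In normalized units, $f(W)\le1$ implies $X\preceq I$. Lemma~\ref{lem.key}(ii) then yields
\begin{equation}\label{eq.xi}
\norm{\tX(U)}_F\le\norm{\Xi(U)}_F\le\theta\norm U_F\le\theta\norm U_R.
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem.rank}}
Use normalized units and let $\mc T(N):=KX^{1/2}NX^{1/2}$. Then $\mc CU=\mc T(\Xi X^{-1/2})$, and $\norm{\Xi X^{-1/2}}_F\le\theta\norm U_F$ by Lemma~\ref{lem.key}. Choose orthonormal eigenbases with $KXK^*u_i=\omega_iu_i$ and $Xx_j=\chi_jx_j$. The operator $\mc T\mc T^\dagger:Z\mapsto KXK^*ZX$ has eigenvectors $u_ix_j^*$ and eigenvalues $\omega_i\chi_j$. By~\eqref{eq.basic},
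\[
\textstyle\sum_{i,j}\omega_i\chi_j=\tr(KXK^*)\tr X\le1/4.
\]
In particular $\norm{\mc C}_2\le\theta$, and at most $\theta^2$ pairs satisfy $\omega_i\chi_j>1/(4\theta^2)$. Let $\Pi$ project onto the complex span of the corresponding matrices $u_ix_j^*$. Then $\norm{(I-\Pi)\mc T}_2\le1/(2\theta)$, and the claim follows. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop.rate}}
\label{app.rate}

Use normalized units. Let $W^\star$ be any minimizer and put $\delta:=F(W)-F^\star$, so that $\Delta:=\Delta(W)=\theta^2\delta$. Both $W$ and $W^\star$ satisfy~\eqref{eq.basic}.

\subsubsection{Decrease of the objective}
Let $\alpha:=1/(1+\norm{\Xi(U)}_2)$. Then $I+\alpha\Xi(U)\succeq\alpha I$, so $W^+\in\mc D$ and $D(\alpha U)\le\alpha\norm U_R^2$. By~\eqref{eq.exact} and convexity of $M_0$,
\[
F(W^+)-F(W)\le\alpha M(U)\le0.
\]
Let $U^\circ$ minimize $M$. Strong convexity gives $\norm{U'-U^\circ}_R^2\le M(U')+d$ for every $U'$. Taking $U'=0$ and $U'=U$, we find $\norm U_R\le2\sqrt d$. By~\eqref{eq.xi}, $\alpha\ge1/(1+2\theta\sqrt d)$. Therefore
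\begin{equation}\label{eq.dec}
F(W^+)-F(W)\le-\frac{d}{1+2\theta\sqrt d}+\eta.
\end{equation}

\subsubsection{A lower bound on $d$}
If $\delta=0$, then~\eqref{eq.rec} is immediate, so let $\delta>0$. Write $W^\star=W+\tW(U_\star)$ and $D_\star:=D(U_\star)$. Let $(\xi_j,y_j)$ be orthonormal eigenpairs of $\Xi(U_\star)$, so that
\[
D_\star=\sum_j\frac{\norm{R^{1/2}U_\star y_j}_2^2}{1+\xi_j}.
\]
For $z_j:=X^{-1/2}y_j$ we have $1+\xi_j=z_j^*X^\star z_j\le\norm{z_j}_2^2$. Lemma~\ref{lem.key}(ii) now gives $\xi_j^2(1+\xi_j)\le\theta^2\norm{U_\star y_j}_2^2$, and hence $\xi_j^2\le\theta^2D_\star$. Consequently $\norm{U_\star}_R^2\le cD_\star$ with $c:=1+\theta\sqrt{D_\star}$. By~\eqref{eq.exact}, $M_0(U_\star)=-(\delta+D_\star)$. Thus, for $t\in[0,1]$,
\[
d\ge-M(tU_\star)\ge t(\delta+D_\star)-t^2cD_\star.
\]
If $D_\star\le\delta$, the choice $t=1/c$ gives $d\ge\delta/(1+\theta\sqrt\delta)$. If $D_\star>\delta$, the choice $t=(\delta+D_\star)/(2cD_\star)\le1$ gives
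\[
\frac1d\le\frac{4D_\star+4\theta D_\star^{3/2}}{(\delta+D_\star)^2}\le\frac1\delta+\frac{2\theta}{\sqrt\delta}.
\]
Here we used $(\delta+D_\star)^2\ge4\delta D_\star$ and $(\delta+D_\star)^2\ge2\sqrt{\delta D_\star}\,D_\star$. In both cases $\bar d:=\theta^2d$ satisfies $1/\bar d\le\Delta^{-1}+2\Delta^{-1/2}$. It follows that
\[
\frac{1+2\sqrt{\bar d}}{\bar d}\le\Delta^{-1}+4\Delta^{-1/2}+2\sqrt2\,\Delta^{-1/4}\le\frac1{\psi(\Delta)}.
\]
Multiplying~\eqref{eq.dec} by $\theta^2$ proves~\eqref{eq.rec}.

\subsubsection{Distance to the solution}
Now take the coordinates~\eqref{eq.coord} at $W^\star$, and redefine $U$ by $W=W^\star+\tW(U)$. Optimality and~\eqref{eq.exact} give $0\le tM_0(U)+O(t^2)$ as $t\downarrow0$. Hence $M_0(U)\ge0$ and $D(U)\le\delta$. The matrix $T:=(I+\Xi)^{1/2}(X^\star)^{1/2}$ satisfies $T^*T=X\preceq I$. Therefore
\begin{align*}
\norm{U(X^\star)^{1/2}}_F&=\norm{U(I+\Xi)^{-1/2}T}_F\le\sqrt\delta,\\
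\norm{(X^\star)^{-1}\tX}_F&=\norm{(X^\star)^{-1/2}\,\Xi\,(I+\Xi)^{-1/2}T}_F\le\beta\norm{U(I+\Xi)^{-1/2}}_F\le\beta\sqrt\delta,
\end{align*}
where Lemma~\ref{lem.key}(ii) was applied to each eigenvector of $\Xi$. Since $\tY=U(X^\star)^{1/2}+Y^\star(X^\star)^{-1}\tX$ and $X^\star\preceq I$, this proves~\eqref{eq.growth}. In particular, the minimizer is unique. Finally, $\norm{Y^\star}_2\le1$ gives $1+\beta\norm{Y^\star}_2\le\theta$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop.sub}}
\label{app.sub}

We again use normalized units.

\subsubsection{The dual problem}
Let $\zeta=(Z,\lambda)\in\mathbb C^{m\times n}\times\mathbb R^p$. Its blocks $\zeta_i$ are the rows of $Z$ and the vector $\lambda$. Let $\mc Z$ be the set on which every block has norm at most one. Put
\[
\Omega:=\gamma\operatorname{diag}(w),\qquad c:=(\Omega Y,\ \rho(\mc A_2(X)-G)),\qquad \mc LU:=(\Omega\tY(U),\ \rho\mc A_2(\tX(U))).
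\]
The adjoint of $\mc L$ is
\[
\mc L^\dagger\zeta=(I+\mc C^\dagger)\mc S\zeta+\mc N\lambda,\qquad \mc S\zeta:=\Omega ZX^{1/2},
\]
where $\mc N$ is the adjoint of $U\mapsto\rho\mc A_2(\tX(U))$. By~\eqref{eq.xi}, $\norm{\mc N}_2\le\theta\rho\norm{\mc A_2}_2$. Together with Lemma~\ref{lem.rank}, this gives $\norm{\mc L^\dagger\zeta}_F\le2\theta\ell$ on $\mc Z$.

We have $M(U)=\max_{\zeta\in\mc Z}\mc K(U,\zeta)$, where
\[
\mc K(U,\zeta):=\inner EU+\norm U_R^2+\inner\zeta{c+\mc LU}-h(W).
\]
For fixed $\zeta$, the minimum of $\mc K$ is attained at $U(\zeta):=-\frac12R^{-1}(E+\mc L^\dagger\zeta)$ and equals $-\varphi(\zeta)$, with
\[
\varphi(\zeta):=\norm{U(\zeta)}_R^2-\inner\zeta c+h(W).
\]
This is a convex quadratic function with second-order part $\mc Q(\sigma):=\frac14\norm{\mc L^\dagger\sigma}_{R^{-1}}^2$. By the minimax theorem, $\min_{\mc Z}\varphi=d$, and a minimizer $\zeta^\circ$ forms a saddle point with $U^\circ=U(\zeta^\circ)$.

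Let $\zeta\in\mc Z$, $U:=U(\zeta)$, and $\varsigma:=(\varphi(\zeta)-d)^{1/2}$. Optimality of $\zeta^\circ$ gives $\norm{U-U^\circ}_R^2=\mc Q(\zeta-\zeta^\circ)\le\varsigma^2$. For every $\zeta'\in\mc Z$,
\[
\mc K(U,\zeta')=-d+\norm{U-U^\circ}_R^2+\inner{\zeta'-\zeta^\circ}{c+\mc LU^\circ}+\inner{\mc L^\dagger(\zeta'-\zeta^\circ)}{U-U^\circ},
\]
and the third term is nonpositive. Hence $M(U)+d\le\varsigma^2+4\theta\ell\varsigma$. It therefore suffices to find $\zeta\in\mc Z$ with
\begin{equation}\label{eq.target}
\varphi(\zeta)-d\le\eta^2/(1+4\theta\ell)^2.
\end{equation}
We then return $U(\zeta)$ if $M(U(\zeta))\le0$, and zero otherwise.

We also need a bound on $\varphi(0)$. Choose $U$ with $\norm U_R=t:=1/(1+\theta)$ and $\inner EU=-t\norm E_{R^{-1}}$. By~\eqref{eq.xi}, $I+\Xi(U)\succeq tI$, so Lemma~\ref{lem.key}(i) gives $0\le1-t\norm E_{R^{-1}}+t$. Thus $\norm E_{R^{-1}}\le2+\theta$, and
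\[
\varphi(0)\le\varphi_0:=3\theta^2+\ell.
\]

\subsubsection{The barrier scheme}
On the interior of $\mc Z$, define
\[
\Phi(\zeta):=-\sum_i\log(1-\norm{\zeta_i}_2^2),\qquad \Psi_t:=t\varphi+\Phi,\qquad \operatorname{gap}_t(\zeta):=\Psi_t(\zeta)-\min\Psi_t.
\]
Note that $\Phi\ge0$ and $\nabla^2\Phi\succeq2I$. Let $\Gamma:=m+1+32\kappa$ and $t_j:=2^j\Gamma/\varphi_0$. We maintain the invariant $\operatorname{gap}_{t_j}(\zeta)\le\Gamma$. It holds for $j=0$ and $\zeta=0$, because $\Psi_t\ge0$.

Suppose that $\operatorname{gap}_t(\zeta)\le\Gamma$. Concavity of $1-\norm{\cdot}_2^2$ gives $\Phi((\zeta+\zeta^\circ)/2)\le\Phi(\zeta)+(m+1)\log2$. Comparing $\min\Psi_t$ with the value of $\Psi_t$ at this midpoint, we obtain
\begin{equation}\label{eq.path}
t(\varphi(\zeta)-d)\le2\operatorname{gap}_t(\zeta)+2(m+1)\log2\le4\Gamma.
\end{equation}
Thus the invariant implies~\eqref{eq.target} at
\[
j=J:=\big\lceil\log_2\big(4\varphi_0(1+4\theta\ell)^2/\eta^2\big)\big\rceil=O(\Lambda+\log(1/\eta)).
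\]
Moreover, $\min\Psi_{2t}\ge\min\Psi_t+td$, so~\eqref{eq.path} gives $\operatorname{gap}_{2t}(\zeta)\le5\Gamma$. It remains to reduce the gap from $5\Gamma$ to $\Gamma$ for a fixed $t\le t_J$.

\subsubsection{A preconditioner}
Let $\mc E:=\mc C^\dagger(I-\Pi)$ and $\mc R\zeta:=\mc C^\dagger\Pi\mc S\zeta+\mc N\lambda$. Then
\[
\mc L^\dagger=(I+\mc E)\mc S+\mc R,\qquad \norm{\mc E}_2\le1/2,\qquad \norm{\mc R}_2\le\theta\ell.
\]
The operator $\mc R$ is a sum of $s:=\operatorname{rank}\Pi+p\le2\theta^2+p$ rank-one terms, one for each element of an orthonormal basis of the range of $\Pi$ and one for each coordinate of $\lambda$. Choose a positive integer $N=O(\Lambda+\log(1/\eta))$ such that $\varepsilon:=2^{-N}\theta\ell$ satisfies $t_J\varepsilon^2\le1$. Define
\[
\mc P:=\mc S+\sum_{i=0}^{N-1}(-\mc E)^i\mc R.
\]
Then $(I+\mc E)\mc P=\mc L^\dagger-(-\mc E)^N\mc R$, and therefore
\[
\tfrac12\norm{\mc P\sigma}_F-\varepsilon\norm\sigma\le\norm{\mc L^\dagger\sigma}_F\le\tfrac32\norm{\mc P\sigma}_F+\varepsilon\norm\sigma.
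\]
Let $H(\sigma):=2t\norm{\mc P\sigma}_F^2+\norm\sigma^2$. The last display, with $I\preceq R\preceq\kappa I$ and $t\varepsilon^2\le1$, implies
\begin{equation}\label{eq.equiv}
t\mc Q(\sigma)\le H(\sigma)\le64\kappa\big(t\mc Q(\sigma)+\norm\sigma^2\big).
\end{equation}

\subsubsection{Reduction of the gap}
One \emph{round} starts at the current $\zeta$, evaluates $\nabla\varphi(\zeta)$, and forms
\[
\hat\Psi(\zeta+\sigma):=t\varphi(\zeta)+t\inner{\nabla\varphi(\zeta)}\sigma+H(\sigma)+\Phi(\zeta+\sigma).
\]
By~\eqref{eq.equiv}, $\hat\Psi\ge\Psi_t$, with equality at $\zeta$. As the sum of $\Phi$ and a convex quadratic, $\hat\Psi$ is standard self-concordant. We use two facts about such functions~\cite[Theorems~4.1.12 and~4.1.13]{nesterov}. At a point with Newton decrement $\nu$, the Newton step damped by $1/(1+\nu)$ stays in the domain and lowers the value by at least $\nu-\log(1+\nu)$. If $\nu<1$, the value at that point exceeds the minimum by at most $-\nu-\log(1-\nu)$.

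The round takes damped Newton steps on $\hat\Psi$ from $\zeta$ until $\nu\le1/4$, and ends at a point $\zeta^+$. Each step lowers $\hat\Psi$ by more than $1/40$, and
\[
\Psi_t(\zeta^+)\le\hat\Psi(\zeta^+)\le\min\{\Psi_t(\zeta),\ \min\hat\Psi+1/16\}.
\]
The decrease of $\Psi_t$ in a round is at least the decrease of $\hat\Psi$. Hence all rounds at this value of $t$ together take at most $200\Gamma$ Newton steps.

To count the rounds, let $\zeta+\sigma$ minimize $\Psi_t$ and write $e:=\operatorname{gap}_t(\zeta)$. Strong convexity gives $e\ge t\mc Q(\sigma)+\norm\sigma^2$, so $H(\sigma)\le64\kappa e$ by~\eqref{eq.equiv}. For $\alpha=1/(128\kappa)$,
\[
\min\hat\Psi\le\Psi_t(\zeta+\alpha\sigma)+\alpha^2H(\sigma)\le\Psi_t(\zeta)-\alpha e+64\kappa\alpha^2e=\Psi_t(\zeta)-\frac{e}{256\kappa}.
\]
If $e\ge\Gamma\ge32\kappa$, it follows that $\operatorname{gap}_t(\zeta^+)\le(1-1/(512\kappa))\,e$. The gap never increases, so $\lceil512\kappa\log5\rceil$ rounds restore the invariant.

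\subsubsection{Operation count}
An application of $\mc C$, $\Pi$, $\mc L$, or an adjoint costs $O(n^3+pn^2)$. The $s$ rank-one factors of $\mc P-\mc S$ are computed once, with $O(sN)$ such applications. The gradients of $\varphi$ require $O(\kappa J)$ further applications.

For the Newton systems, express the rows of $Z$ in an eigenbasis of $X$. This preserves $\Phi$ and makes $\mc S^\dagger\mc S$ diagonal. The Hessian $4t\mc P^\dagger\mc P+2I+\nabla^2\Phi$ of $\hat\Psi$ differs from
\[
\mc H_0:=4t\mc S^\dagger\mc S+2I+\nabla^2\Phi\succ0
\]
by an operator of rank at most $2s$ with known factors. The operator $\mc H_0$ is block diagonal, and each block is diagonal plus rank one. A system with $\mc H_0$ is thus solved in $O(mn+p)=O(n^2)$ operations. Since $s\le3n^2$, the Woodbury identity solves a Newton system in $O((1+s)^2n^2)$ operations. This bound also covers the gradient of $\hat\Psi$.

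There are $O(\Gamma J)$ Newton systems, and $\Gamma=O(\kappa n)$. All costs together are therefore $O(\kappa(1+s)^2n^3(J+N))$, as claimed. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm.cont}}
\label{app.cont}

The following test certifies admissibility from local information.

\begin{lemma}\label{lem.cert}
If $W\in\mc D$, $f(W)\le a$, and the model at $W$ has $d\le a/(16\theta(a)^2)$, then $8a$ is admissible for $W$.
\end{lemma}

\begin{IEEEproof}
Use normalized units. Let $W'=W+\tW(U)\in\mc D$ satisfy $F(W')\le F(W)$, and put $u:=\norm U_R$. By~\eqref{eq.exact} and~\eqref{eq.xi}, $M_0(U)\le-D(U)\le-u^2/(1+\theta u)$. If $u>1/\theta$, then $t:=1/(4\theta u)<1$ gives
\[
M(tU)\le-\frac{u}{4\theta(1+\theta u)}+\frac1{16\theta^2}<-\frac1{16\theta^2},
\]
a contradiction. Hence $u\le1/\theta$ and $X'\preceq2X$. Furthermore,
\[
F(W)-F(W')+D(U)=-M_0(U)\le u^2+d\le2.
\]
Taking $W'=W^\star$ shows that $F(W)-F^\star\le2$. Since $Y'=KX'+UX^{1/2}$, we also have
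\[
f(W')\le2\tr((Q+K^*RK)X')+2D(U)\le8.
\]
These are the two conditions for admissibility.
\end{IEEEproof}

\subsubsection{The procedure}
Let $\tau_0:=f_c/F(W_c)$. Try the levels $a=4f_c,8f_c,16f_c,\ldots$ in turn. Each trial uses $\theta=\theta(a)$, starts at $W_c$, and has two parts.
\begin{enumerate}
\item[(a)] For $\tau=2\tau_0,4\tau_0,\ldots$, up to the first value with $\tau\ge32\theta^2$, apply Algorithm~\ref{alg} to $F_\tau:=f+\frac{\tau}{1+\tau}h$. Use level $a$ and accuracy $1/(4+4\tau)$, and start from the previous output.
\item[(b)] At the last output $W$, compute a $1/(32\theta^2)$-accurate direction $U$ for $F$. Accept the trial if $-M(U)\le a/(32\theta^2)$.
\end{enumerate}
A trial is abandoned as soon as an iterate has $f>a$. After the first accepted trial, apply Algorithm~\ref{alg} to $F$ from $W$, with level $8a$ and accuracy $\epsilon/64$.

\subsubsection{Every trial with $a\ge4f^\star$ is accepted}
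Define
\[
\mc J_\tau:=f+\tau(F-F^\star)=(1+\tau)F_\tau-\tau F^\star.
\]
On $\mc D$ we have $0\le f\le\mc J_\tau\le2\mc J_{\tau/2}$ and $\min\mc J_\tau\le f^\star$. Initially, $\mc J_{\tau_0}(W_c)\le2f_c\le a/2$.

Suppose that a stage starts at $W$ with $\mc J_{\tau/2}(W)\le a/2$. Then $\mc J_\tau(W)\le a$, so $a$ is admissible for $W$ with respect to $F_\tau$. All iterates of the stage thus have $f\le a$, and by Theorem~\ref{thm.main} its output satisfies $\mc J_\tau\le f^\star+a/4\le a/2$. By induction, the last output satisfies
\[
F(W)-F^\star\le a/(2\tau)\le a/(64\theta^2).
\]
Inequality~\eqref{eq.dec}, whose proof uses only $f(W)\le a$, applies with $\eta=0$. It shows that $\bar d:=\theta^2d/a$ satisfies $\bar d/(1+2\sqrt{\bar d})\le1/64$. Hence $\bar d\le1/32$. Since $-M(U)\le d$, the trial is accepted.

\subsubsection{Accuracy and cost}
It follows that all trials have $a<8f^\star$. In any accepted trial $d\le a/(16\theta^2)$, so $8a$ is admissible by Lemma~\ref{lem.cert}. By Theorem~\ref{thm.main}, the final run returns a point with $F-F^\star\le8a\epsilon/64\le\epsilon f^\star$.

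All levels used lie in $[f_c,64f^\star]$, so throughout $\theta\le64\theta_\star$ and $\Lambda=O(\Lambda_\star)$. By~\eqref{eq.basic}, $f^\star\le F(W_c)\le(1+\ell(f_c))f_c$. There are therefore $O(\Lambda_\star)$ trials, each with $O(\Lambda_\star)$ stages. The operation count~\eqref{eq.total} depends only on the tolerance schedule and on $f\le a$ at the iterates, so it also holds in unsuccessful trials. Each stage, and each test in (b), thus costs $O(\kappa(\theta_\star^2+p)^2n^3\theta_\star^{3/2}\Lambda_\star^2)$. Adding the cost of the final run completes the proof. \hfill$\blacksquare$

\end{document}
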